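\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}

\allowdisplaybreaks

\title[The Generic Existence of a Pure Nash Equilibrium]{The Generic Existence of a Pure Nash Equilibrium in Mean Field Games with Smooth Pair Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\tableofcontents

\section{Introduction}

Block and Reyes Rivas \cite{BRR} construct a Nash equilibrium of a deterministic mean field game, with even pair interactions $\Phi$ and $\Psi$, by minimizing an action. They take the horizon $T$ short enough for the action to be convex (see also \cite{GM}). They also take the prescribed positions $X(\omega)$ of the players $\omega\in(0,1)$ to be non-atomic, and in fact to lie on a $C^1$ curve in $\R^d$. We ask whether the second hypothesis can replace the first. \emph{Once convexity is lost, is non-atomicity enough for a pure equilibrium, with one path for each player?}

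\smallskip

Without convexity one still obtains a mixed equilibrium, that is, a measure on paths \cite{CC,Gra}. It is pure if $X$ has a density, or if $d=1$ and $X$ is non-atomic, because a semiconcave value function is then differentiable at almost every player \cite{CS}. For a curve this argument is unavailable, since the players may create a shock along the curve itself. Related problems can have no pure minimizer \cite[Section 8.3]{CLOS} and no pure equilibrium \cite{KRS}. The positive results for arbitrary $X$ that we know of require a special interaction: a convex one, one that passes through finitely many averages \cite{Rat}, or one whose unique minimum is on the diagonal. The last case, due to Murray and Pickarski \cite{MP} for a static problem, is the closest to this paper.

\smallskip

We show that the answer is generically yes. Fix a smooth Lagrangian and one of the two smooth interactions, under the growth conditions of Section \ref{sec:assumptions}. For a residual set of choices of the other interaction, the action has a minimizer and the game has a pure equilibrium \emph{for every $T$ and every $X$ at once} (Theorems \ref{thm:reduction} and \ref{thm:generic}). When $X$ is non-atomic, every minimizer assigns paths by position alone. For a fixed horizon and a fixed bound on $X$, the good interactions contain an open dense set. On that set the optimal action of $N$ players is within $C/N^2$ of the mean field value at their empirical measure (Proposition \ref{prop:N}). The general bound is $C/N$ \cite{BLOPW,YYP}, and \cite{BLOPW} obtains the order $N^{-2}$ for interactions that pass through finitely many averages.

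\smallskip

The answer is no for the interactions that one would expect to behave best. Let $d\ge2$, let $L=|v|^2/2$, and let the interactions be positive definite, at least one of them having a Fourier transform whose support has interior points. Such a game is monotone in the sense of Lasry and Lions \cite{LL}. We prove that it has a pure equilibrium for every non-atomic $X$ \emph{if and only if} its action is convex (Theorem \ref{thm:monotone}). For example, with $\Phi=0$, $\Psi(x)=e^{-|x|^2/2}$ and any $T>1$, players on a sufficiently short segment have no pure equilibrium.

\smallskip

The use of a second variation to limit the support of a minimizer comes from potential theory \cite{Bjo,CFP}, and \cite{BGMPV} relates discreteness to the signs of the Fourier coefficients of the kernel. We also use a simple form of Kergin interpolation \cite{Ker}. What we add is a smooth perturbation which dominates the second variation along all the trajectories that it helps to generate, and a proof that its effect is stable.

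\section{Initial Assumptions}\label{sec:assumptions}

As in \cite{BRR}, positions are prescribed at time $T$ and the interaction $\Psi$ is paid at time $0$. Throughout, $L\in C^3(\R^{2d})$ satisfies
\begin{equation*}
c_0|v|^2\le L(q,v),\qquad |\nabla_qL(q,v)|\le c_1,\qquad \nabla^2_{vv}L(q,v)\ge\lambda_0I_d
\end{equation*}
with positive constants, and $H(q,\cdot)$ is the Legendre transform of $L(q,\cdot)$. We do not need $L$ to be jointly convex, and $T>0$ is arbitrary.

The interactions $\Phi,\Psi\in C^3(\R^d)$ are even and bounded below, with bounded derivatives of orders one to three. Let $\K$ be the set of such functions that are $C^\infty$ and have bounded derivatives of every positive order. We write $\|f\|_{C^j}$ for the largest supremum of a derivative of $f$ of order at most $j$. The metric $\sum_j2^{-j}\min\{1,\|f-g\|_{C^j}\}$ makes $\K$ complete, so Baire's theorem applies to it.

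Let $\Gamma=C([0,T];\R^d)$. For $r,r'\in\Gamma$ set
\begin{equation*}
A(r)=\int_0^TL(r,\dot r)\,dt,\qquad K(r,r')=\int_0^T\Phi(r(t)-r'(t))\,dt+\Psi(r(0)-r'(0)),
\end{equation*}
with $A(r)=\infty$ unless $r$ is absolutely continuous. For a function $k$ of two variables and a signed measure $\sigma$ we write $k[\sigma]=\iint k\,d\sigma d\sigma$. For a function $W$ on $\R^d$, $W[\sigma]$ refers to $W(q-q')$. We also write $\hat\sigma(\xi)=\int e^{i\xi\cdot q}\,d\sigma(q)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $B_R$ is the closed ball of radius $R$ about the origin.

Let $\Omega=(0,1)$, let $X\in\HH=L^2(\Omega;\R^d)$, and let $\mu$ be the law of $X$. We call $X$ \emph{non-atomic} if $\mu$ has no atoms. Denote by $\PP_\mu$ the set of probability measures $\eta$ on $\Gamma$ under which $r(T)$ has law $\mu$ and $\int A\,d\eta<\infty$. The action is
\begin{equation*}
\B(\eta)=\int_\Gamma A\,d\eta+\frac12K[\eta].
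\end{equation*}
A \emph{profile} is a measurable map $\gamma:\Omega\to\Gamma$ with $\gamma(\omega)(T)=X(\omega)$ and with law $\eta\in\PP_\mu$. Its action $\hat\B(\gamma)=\B(\eta)$ is the functional $\hat\B_0^T$ of \cite{BRR}, and
\begin{equation*}
\hat U(T,X)=\inf\{\hat\B(\gamma):\gamma\text{ is a profile}\}\ge\inf_{\PP_\mu}\B.
\end{equation*}

\section{A Pure Nash Equilibrium}

Against a population $\eta$, the cost of a path and the optimal cost of a position are
\begin{equation*}
J_\eta(r)=A(r)+\int_\Gamma K(r,r')\,d\eta(r'),\qquad u_\eta(x)=\inf\{J_\eta(r):r(T)=x\}.
\end{equation*}
These are the individual costs of \cite[Section 6]{BRR}. A path is \emph{optimal} if $J_\eta(r)=u_\eta(r(T))$. We call $\eta\in\PP_\mu$ a \emph{mixed equilibrium} if it is carried by optimal paths. A \emph{pure equilibrium} is a profile whose law is a mixed equilibrium. Since $K$ is symmetric, whenever $\eta$ and $\eta+\sigma$ are in $\PP_\mu$ we have
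\begin{equation}\label{eq:expand}
\B(\eta+\sigma)=\B(\eta)+\int_\Gamma J_\eta\,d\sigma+\frac12K[\sigma].
\end{equation}

Given a weakly continuous curve $\rho=(\rho_t)_{0\le t\le T}$ of probability measures on $\R^d$, the \emph{extremal} $r_y$ is the solution of
\begin{equation}\label{eq:extremal}
\begin{dcases}
\dot r=\nabla_pH(r,p),\qquad \dot p=-\nabla_qH(r,p)+\nabla\Phi*\rho_t(r),\\
r(0)=y,\qquad p(0)=\nabla\Psi*\rho_0(y).
\end{dcases}
\end{equation}
Here $|\nabla_qH|\le c_1$, so $p$ is bounded. The velocity $v=\nabla_pH(q,p)$ satisfies $c_0|v|^2\le|p||v|+L(0,0)+c_1|q|$. Hence $r_y$ exists on $[0,T]$ and is bounded for bounded $y$ and $T$, uniformly in $\rho$.

The following facts are standard (compare \cite{CC,Gra}). We include the argument because we need it for profiles as well.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item For $\eta\in\PP_\mu$, every point is the endpoint of an optimal path, and the optimal paths form a closed set. Each of them equals $r_y$, where $y=r(0)$ and $\rho_t$ is the law of $r(t)$ under $\eta$.
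\item $\B$ has a minimizer in $\PP_\mu$, and every minimizer is a mixed equilibrium.
\item Every profile attaining $\hat U(T,X)$ is a pure equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
The functional $A$ is lower semi-continuous on $\Gamma$ and controls $\|\dot r\|_{L^2}^2$, while $K$ is Lipschitz and bounded below. Constant paths show that $\PP_\mu$ is nonempty. The direct method therefore gives optimal paths and, by Prokhorov's theorem, a minimizer of $\B$.

Translating a path by $z\in\R^d$ changes its cost by at most $C|z|$. So $u_\eta$ is Lipschitz, and the set of optimal paths is closed. We may vary an optimal path by any $h$ with $h(T)=0$ whose derivative is bounded and vanishes where $|\dot r|$ is large; the bound on $\nabla_qL$ justifies differentiation under the integral. This gives \eqref{eq:extremal} with $p=\nabla_vL(r,\dot r)$.

Now suppose that $\eta$ charges non-optimal paths. Choose an optimal path ending at each rational point. The translates of these paths are nearly optimal at all points. Hence there are a path $r^0$, a number $\varepsilon>0$ and a bounded Borel set $S\subset\Gamma$ with $\eta(S)>0$ such that
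\begin{equation*}
J_\eta\big(r^0+r(T)-r^0(T)\big)\le J_\eta(r)-\varepsilon\qquad\forall r\in S.
\end{equation*}
Move a mass $\theta$ from $S$ to these translates. By \eqref{eq:expand}, the action changes by at most $-\varepsilon\theta+O(\theta^2)$, so $\eta$ is not a minimizer. If $\eta$ is the law of a profile $\gamma$, the same move can be made on a subset of $\gamma^{-1}(S)$ of measure $\theta$. This proves (2) and (3).
\end{proof}

By (1), a pure equilibrium can be changed on a null set so that every player is optimal.

For $T$ and $\rho$ as above, put $k(y,y')=K(r_y,r_{y'})$. Let $R,n\ge1$ be integers. We say that $(\Phi,\Psi)$ has \emph{index bound $n$ at scale $R$} if the following holds for every $T\in[1/R,R]$ and every $\rho$: for any $2n$ distinct points $y_1,y_1',\dots,y_n,y_n'$ of $B_R$, some linear combination $\sigma$ of the measures $\delta_{y_i}-\delta_{y_i'}$ has $k[\sigma]<0$. This condition does not involve $X$, and the next theorem reduces our question to it.

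\begin{theorem}\label{thm:reduction}
Suppose that $(\Phi,\Psi)$ has an index bound at every scale. Then for every $T>0$ and $X\in\HH$, the infimum $\hat U(T,X)$ is attained and equals $\min_{\PP_\mu}\B$, and the game has a pure equilibrium. If $X$ is non-atomic, every minimizing profile is almost everywhere a function of $X$.
\end{theorem}

\begin{proof}
Let $\eta$ minimize $\B$, and let $\eta_x$ be its conditional law given $r(T)=x$. On $\Gamma^2$ set
\begin{equation*}
\pi=\int\eta_x\otimes\eta_x\,d\mu(x),\qquad\Sigma=\supp\pi.
\end{equation*}
Both marginals of $\pi$ equal $\eta$. By Proposition \ref{prop:basic}, each element of $\Sigma$ is a pair of optimal paths with a common endpoint. The complement of $\Sigma$ is open and $\pi$-null, so $(\supp\eta_x)^2\subset\Sigma$ for $\mu$-almost every $x$.

\begin{claim}\label{claim:second}
If $(r_i,r_i')\in\Sigma$ and $b_i\in\R$ for $i=1,\dots,n$, then $K\big[\sum_ib_i(\delta_{r_i}-\delta_{r_i'})\big]\ge0$.
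\end{claim}
\begin{proof}[Proof of Claim \ref{claim:second}]
Restrict $\pi$ to a small ball about $(r_i,r_i')$, normalize it, and let $\sigma_i$ be the difference of its two marginals. Then $|\sigma_i|\le C\eta$, and the image of $\sigma_i$ under $r\mapsto r(T)$ is zero. With $\sigma=\sum b_i\sigma_i$, it follows that $\eta+\theta\sigma\in\PP_\mu$ for small $\theta$, and that
\begin{equation*}
\int J_\eta\,d\sigma=\int u_\eta(r(T))\,d\sigma=0.
\end{equation*}
So \eqref{eq:expand} gives $K[\sigma]\ge0$. We now shrink the balls and use the continuity of $K$.
\end{proof}

Let $E_R$ be the set of endpoints of those pairs $(r,r')\in\Sigma$ with $r\ne r'$ and $r(0),r'(0)\in B_R$.

\begin{claim}\label{claim:count}
If $T\in[1/R,R]$ and $n$ is an index bound at scale $R$, then $E_R$ has fewer than $n$ points.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:count}]
Pairs with $n$ distinct endpoints would consist of $2n$ distinct optimal paths. An extremal is determined by its initial point, so these paths would start from $2n$ distinct points of $B_R$. Claim \ref{claim:second} would then contradict the index bound.
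\end{proof}

Thus $E=\bigcup_RE_R$ is countable, and $\eta_x=\delta_{g(x)}$ for $\mu$-almost every $x\notin E$, with $g$ Borel. Put $\gamma=g(X)$ on $\{X\notin E\}$. If $x\in E$ is an atom of $\mu$, then $\{X=x\}$ with normalized Lebesgue measure is an atomless probability space. It therefore carries a random path with law $\eta_x$, which we take as $\gamma$ there. The resulting profile has law $\eta$. Hence it attains $\hat U(T,X)=\min\B$ and is a pure equilibrium.

The law of any minimizing profile now minimizes $\B$, so the above applies to it. If $X$ is non-atomic, then $\mu(E)=0$, and the profile equals $g(X)$ almost everywhere.
\end{proof}

\section{The Existence of an Equilibrium for Generic Interactions}

\subsection{The Index Bound and its Stability}

We obtain an index bound by subtracting a small positive definite function $G$ which is rougher than everything else in $k$. There are two difficulties. The extremals depend on $G$, so $k$ becomes rougher along with $G$. Also, no negativity at high frequencies survives all small perturbations. We overcome the first by a gain of derivatives, and the second by testing only against measures with boundedly many atoms.

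\begin{theorem}\label{thm:generic}
Assume that $L\in C^\infty$.
\begin{enumerate}
\item There is a $G_\delta$ set $\G\subset\K^2$ whose slices $\{\Psi:(\Phi_0,\Psi)\in\G\}$ and $\{\Phi:(\Phi,\Psi_0)\in\G\}$ are dense in $\K$ for all $\Phi_0,\Psi_0\in\K$, with the following property. For each pair in $\G$ and each $R$, some $n$ is an index bound at scale $R$ for all pairs in a neighborhood of it.
\item Let $G_*(x)=\int e^{i\xi\cdot x}\langle\xi\rangle^{-2(d+3)}\,d\xi$, which is of class $C^{d+4}$. For all $\Phi_0,\Psi_0\in\K$ and all $\varepsilon>0$, both $(\Phi_0,\Psi_0-\varepsilon G_*)$ and $(\Phi_0-\varepsilon G_*,\Psi_0)$ have an index bound at every scale.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\Phi_0,\Psi_0\in\K$ and $R$. Constants may depend on $L,\Phi_0,\Psi_0,R$, but never on $T\in[1/R,R]$ or on $\rho$. Fix an integer $s\ge d+3$ and a number $a_s>0$. For coefficients $0\le a_j\le1/j!$ $(j>s)$, to be chosen below, set
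\begin{equation*}
w(\xi)=\sum_{j\ge s}a_j\langle\xi\rangle^{2j},\qquad G(x)=\int_{\R^d}\frac{e^{i\xi\cdot x}}{w(\xi)}\,d\xi.
\end{equation*}
Then $G$ is real, even and bounded, and $G[\sigma]=\int|\hat\sigma|^2w^{-1}\,d\xi>0$ for every nonzero finite signed measure $\sigma$. Let $C_d=\int\langle\xi\rangle^{-d-1}d\xi$. For $j>s$ we have $2(j-1)\ge j+d+2$, and also $2s\ge s+d+2$. Keeping a single term of $w$ therefore gives
\begin{equation}\label{eq:gain}
\|G\|_{C^{s+1}}\le\frac{C_d}{a_s},\qquad\|G\|_{C^{j+1}}\le\frac{C_d}{a_{j-1}}\quad(j>s,\ a_{j-1}>0).
\end{equation}
Let $(\Phi,\Psi)$ be either $(\Phi_0,\Psi_0-G)$ or $(\Phi_0-G,\Psi_0)$, and let $r_y$ be the extremals of this perturbed pair.

By differentiation of \eqref{eq:extremal} and Gronwall's inequality, the $C^j(B_{R+3})$ norm of $y\mapsto r_y(t)$ is bounded in terms of $j$ and $\|G\|_{C^{j+1}}$. Moreover, $\partial_tr_y$ and $\partial_t\nabla_yr_y$ are bounded on $B_{R+3}$ in terms of $\|G\|_{C^2}$. So there is $t_0\in(0,1/R]$, depending on $a_s$ but not on the later coefficients, such that
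\begin{equation*}
|r_y(t)-y|+\|\nabla_yr_y(t)-I_d\|\le\tfrac12\qquad\forall y\in B_{R+3},\ \forall t\le t_0.
\end{equation*}
For such $t$, the map $y\mapsto r_y(t)$ is injective on $B_{R+3}$ and sends $B_R$ into $B_{R+1}$. It has an inverse $Y_t:B_{R+2}\to B_{R+3}$, whose $C^j$ norm is again bounded in terms of $j$ and $\|G\|_{C^{j+1}}$.

Let $\tau=\delta_0$ if we perturb $\Psi_0$, and let $\tau$ be Lebesgue measure on $[0,t_0]$ if we perturb $\Phi_0$. Its mass $|\tau|$ is at most $1$. For a finitely supported signed measure $\sigma$ on $B_R$, let $\sigma_t$ be its image under $y\mapsto r_y(t)$, and define a Hilbertian norm by
\begin{equation*}
\|\sigma\|^2=\int G[\sigma_t]\,d\tau(t).
\end{equation*}
Finally, let
\begin{equation*}
k_0(y,y')=\int_0^T\Phi_0(r_y(t)-r_{y'}(t))\,dt+\Psi_0(y-y').
\end{equation*}
Since $G[\sigma_t]\ge0$ for all $t$ and $t_0\le T$, in both cases we have
\begin{equation}\label{eq:split}
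k[\sigma]\le k_0[\sigma]-\|\sigma\|^2.
\end{equation}

\begin{lemma}\label{lem:index}
The coefficients $a_j$ $(j>s)$ can be chosen all positive so that, for some $n$, the following holds. Every $n$-dimensional space of finitely supported signed measures on $B_R$ contains a $\sigma$ with
\begin{equation*}
\|\sigma\|=1\qquad\text{and}\qquad k[\sigma]\le-\tfrac12.
\end{equation*}
The same is true if these coefficients are all zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:index}]
Take a smooth cutoff $\chi$ equal to $1$ on $B_{R+1}$ and supported in the interior of $B_{R+2}$. For $t,t'\le t_0$ define $F_{t,t'}$ and its Fourier transform by
\begin{equation*}
F_{t,t'}(q,q')=|\tau|^{-2}\chi(q)\chi(q')\,k_0(Y_t(q),Y_{t'}(q'))=\iint\tilde F_{t,t'}(\xi,\xi')e^{i\xi\cdot q-i\xi'\cdot q'}\,d\xi d\xi'.
\end{equation*}
The functions $\Phi_0$ and $\Psi_0$ are smooth and fixed. So the derivatives $\partial_q^\alpha\partial_{q'}^\beta F_{t,t'}$ with $|\alpha|,|\beta|\le j$ are bounded in terms of $j$, $a_s$ and $\|G\|_{C^{j+1}}$ alone. By Plancherel's theorem and \eqref{eq:gain},
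\begin{equation*}
\iint\langle\xi\rangle^{2j}\langle\xi'\rangle^{2j}|\tilde F_{t,t'}|^2\,d\xi d\xi'\le M_j.
\end{equation*}
Here $M_s\ge1$ depends only on $a_s$. For $j>s$ and $a_{j-1}>0$, the constant $M_j\ge1$ depends only on $j$, $a_s$ and $a_{j-1}$, and it is valid whatever the values of $a_j,a_{j+1},\dots$ may be. We can therefore choose successively
\begin{equation*}
a_j=\min\{1/j!,\ 2^{-j}/M_j\}\qquad(j>s).
\end{equation*}
It follows that
\begin{equation*}
\iint w(\xi)w(\xi')|\tilde F_{t,t'}|^2\,d\xi d\xi'\le\sum_{i,j\ge s}a_ia_jM_{\max\{i,j\}}\le2\sum_{i\ge s}a_i\sum_{j\ge s}a_jM_j=:S<\infty.
\end{equation*}
If the later coefficients are all zero, the same integral is at most $S=a_s^2M_s$.

Put $\phi_\sigma(t,\xi)=\hat\sigma_t(\xi)w(\xi)^{-1/2}$. The map $\sigma\mapsto\phi_\sigma$ preserves inner products, from $\|\cdot\|$ to $L^2(d\tau\,d\xi)$. Since $Y_t(r_y(t))=y$ on $B_R$,
\begin{equation*}
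k_0[\sigma]=\iiiint\sqrt{w(\xi)w(\xi')}\,\tilde F_{t,t'}(\xi,\xi')\;\phi_\sigma(t,\xi)\overline{\phi_\sigma(t',\xi')}\,d\xi\,d\xi'\,d\tau(t)\,d\tau(t').
\end{equation*}
If $\sigma^1,\dots,\sigma^n$ are orthonormal, so are the functions $\phi_{\sigma^i}\otimes\overline{\phi_{\sigma^i}}$. Bessel's inequality gives $\sum_ik_0[\sigma^i]^2\le S$. For $n>4S$, some $\sigma^i$ thus has $k_0[\sigma^i]<\frac12$, and we conclude by \eqref{eq:split}.
\end{proof}

Taking $s=d+3$, $a_s=1/\varepsilon$ and $a_j=0$ for $j>s$ proves (2).

For (1) we take the positive coefficients of Lemma \ref{lem:index}. By \eqref{eq:gain}, all derivatives of $G$ are bounded, so $(\Phi,\Psi)\in\K^2$. By choosing $s$ and $a_s$ large, we can place $G$ in any given neighborhood of $0$ in $\K$. It remains to show that the index bound persists near $(\Phi,\Psi)$.

\begin{lemma}\label{lem:sparse}
For each closed ball $B$ and each $m\ge1$ there is $C$ such that
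\begin{equation*}
\Big|\int f\,d\sigma\Big|\le C\|f\|_{C^{m-1}(B)}\,G[\sigma]^{1/2}
\end{equation*}
for all $f\in C^{m-1}(B)$ and all signed measures $\sigma$ carried by at most $m$ points of $B$. The constant does not depend on the points.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
Given $y_1,\dots,y_m\in B$, there is a polynomial of degree less than $m$ which agrees with $f$ at these points and has coefficients at most $C_{m,B}\|f\|_{C^{m-1}(B)}$. This is clear for $m=1$. For $m>1$ we write
\begin{equation*}
f(q)=f(y_m)+\sum_{l=1}^d(q-y_m)_l\,f_l(q),\qquad f_l(q)=\int_0^1\partial_lf(y_m+\theta(q-y_m))\,d\theta.
\end{equation*}
As $\|f_l\|_{C^{m-2}}\le\|f\|_{C^{m-1}}$, we may by induction replace each $f_l$ with its interpolant at $y_1,\dots,y_{m-1}$. Consequently,
\begin{equation}\label{eq:moments}
\Big|\int f\,d\sigma\Big|\le C\|f\|_{C^{m-1}(B)}\,|\sigma|_m,\qquad|\sigma|_m:=\max_{|\alpha|<m}\Big|\int q^\alpha\,d\sigma\Big|.
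\end{equation}

It is now enough to show that $|\sigma|_m^2\le CG[\sigma]$. If not, there are measures $\sigma^i$, each carried by at most $m$ points of $B$, with $|\sigma^i|_m=1$ and $G[\sigma^i]\to0$. By \eqref{eq:moments}, their Fourier transforms are entire functions, locally uniformly bounded on $\mathbb C^d$. A subsequence converges to an entire function which has a derivative of modulus $1$ at the origin. By Fatou's lemma this function vanishes on $\R^d$, a contradiction.
\end{proof}

Let $n$ be as in Lemma \ref{lem:index}, let $m=2n$, and let $\sigma$ be carried by at most $m$ points of $B_R$. We have $\int f\,d\sigma=\int f\circ Y_t\,d\sigma_t$ for $t\le t_0$. Applying Lemma \ref{lem:sparse} on $B_{R+1}$, squaring, and integrating against $\tau$ gives
\begin{equation*}
\Big|\int f\,d\sigma\Big|\le C\|f\|_{C^{m-1}(B_{R+3})}\|\sigma\|.
\end{equation*}
We use this once in each variable. For every smooth function $D$ of two variables,
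\begin{equation*}
|D[\sigma]|\le C^2\|D\|_{C^{2m-2}(B_{R+3}^2)}\|\sigma\|^2.
\end{equation*}

Let $k'$ be the function $k$ of another pair $(\Phi',\Psi')$, formed with its own extremals for the same $T$ and $\rho$. As $(\Phi',\Psi')\to(\Phi,\Psi)$ in $\K^2$, the vector fields and initial data in \eqref{eq:extremal} converge with all their space derivatives, uniformly in $T$ and $\rho$. By Gronwall's inequality, $k'\to k$ in $C^{2m-2}(B_{R+3}^2)$ with the same uniformity. So on a neighborhood of $(\Phi,\Psi)$ we have $|(k'-k)[\sigma]|\le\frac14\|\sigma\|^2$ for all such $\sigma$. Apply Lemma \ref{lem:index} to the span of the $\delta_{y_i}-\delta_{y_i'}$. The measure it provides has $k'[\sigma]\le-\frac14$. Hence $n$ is an index bound at scale $R$ throughout this neighborhood.

Let $\G_R$ be the set of pairs that have a neighborhood with a common index bound at scale $R$. It is open, and we have shown that each of its slices is dense. By Baire's theorem, $\G=\bigcap_R\G_R$ satisfies (1).
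\end{proof}

\subsection{Bounded Data and Finitely Many Players}

For $x=(x_1,\dots,x_N)\in(\R^d)^N$, let $\mu_x=\frac1N\sum_i\delta_{x_i}$, and define
\begin{equation*}
V^N(x)=\inf\Big\{\B\Big(\frac1N\sum_{i=1}^N\delta_{r_i}\Big):r_i(T)=x_i\Big\},\qquad V(x)=\min_{\PP_{\mu_x}}\B.
\end{equation*}
Thus $V^N$ is the optimal action of $N$ players, and $V$ is the mean field value for the same distribution.

\begin{proposition}\label{prop:N}
Assume that $L\in C^\infty$, and fix $T,a>0$. There is an open dense set of pairs in $\K^2$, containing $\G$, for which the conclusions of Theorem \ref{thm:reduction} hold for this $T$ and all $X$ with $|X|\le a$. For each such pair there is $C$ with
\begin{equation*}
0\le V^N(x)-V(x)\le\frac{C}{N^2}\qquad\forall N\ge1,\ \forall x\in(B_a)^N.
\end{equation*}
\end{proposition}

\begin{proof}
Comparing an optimal path $r$ with the constant path at its endpoint gives
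\begin{equation*}
c_0\|\dot r\|_{L^2}^2\le T\big(L(0,0)+c_1|r(T)|\big)+\big(T\|\nabla\Phi\|_\infty+\|\nabla\Psi\|_\infty\big)\sqrt T\,\|\dot r\|_{L^2}.
\end{equation*}
So each pair in $\G$ has an open neighborhood, and integers $R\ge\max\{T,1/T\}$ and $n$, with two properties. All optimal paths ending in $B_a$ stay in $B_R$, and $n$ is an index bound at scale $R$. We take the union of these neighborhoods. For $|X|\le a$, the proof of Theorem \ref{thm:reduction} then applies with $E=E_R$, which has fewer than $n$ points.

Suppose that the $x_i$ are distinct, and let $\eta$ attain $V(x)$. Replace each $\eta_{x_i}$ by a Dirac mass at a point of its support. Fewer than $n$ of them change, so $\eta$ changes by a measure $\sigma$ of total variation at most $2n/N$. This measure is carried by optimal paths and has zero terminal marginal, so $\int J_\eta\,d\sigma=0$. By \eqref{eq:expand},
\begin{equation*}
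V^N(x)-V(x)\le\tfrac12K[\sigma]\le C/N^2.
\end{equation*}
Translation of paths shows that $V^N$ and $\hat U(T,\cdot)$ are Lipschitz. Since $V(x)=\hat U(T,X)$ whenever $X$ has law $\mu_x$, the bound extends to repeated points. The lower bound is immediate.
\end{proof}

\section{The Non-Existence of an Equilibrium for Monotone Interactions}

We now show that some restriction on the interactions is necessary. In this section $L=|v|^2/2$, and, in addition to our initial assumptions,
\begin{equation}\label{eq:pd}
\Phi(x)=\int e^{i\xi\cdot x}\,d\alpha(\xi),\qquad\Psi(x)=\int e^{i\xi\cdot x}\,d\beta(\xi),
\end{equation}
where $\alpha$ and $\beta$ are finite positive even measures. For $z\in H^1(0,T;\R^d)$ with $z(T)=0$, set
\begin{equation*}
Q_T(z)=\int_0^T|\dot z|^2+\langle\nabla^2\Phi(0)z,z\rangle\,dt+\langle\nabla^2\Psi(0)z(0),z(0)\rangle.
\end{equation*}

\begin{theorem}\label{thm:monotone}
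Let $d\ge2$, $T>0$ and $L=|v|^2/2$. Assume \eqref{eq:pd}, where the support of $\alpha$ or of $\beta$ has interior points. The following are equivalent.
\begin{enumerate}
\item $Q_T\ge0$.
\item For every $X\in\HH$, the action $\hat\B$ is convex on the profiles ending at $X$.
\item For every $X\in\HH$, the infimum $\hat U(T,X)$ is attained.
\item For every continuous injective $X:[0,1]\to\R^d$, there is a pure equilibrium.
\end{enumerate}
If $\Phi$ and $\Psi$ are radial and (1) fails, then $X(\omega)=\varepsilon\omega e_1$ has no pure equilibrium for all sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{proof}
Define the two-body action
\begin{equation*}
b(z)=\int_0^T\tfrac12|\dot z|^2+\Phi(z)\,dt+\Psi(z(0)).
\end{equation*}
By \eqref{eq:pd}, $\nabla^2\Phi(x)-\nabla^2\Phi(0)=\int\xi\otimes\xi\,(1-\cos\xi\cdot x)\,d\alpha\ge0$, and likewise for $\Psi$. So (1) makes $b$ convex on the paths with any given endpoint. With $\bar\gamma=\int_\Omega\gamma\,d\omega$ we have
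\begin{equation*}
\hat\B(\gamma)=\frac12\int_0^T|\dot{\bar\gamma}|^2\,dt+\frac12\int_{\Omega^2}b(\gamma(\omega)-\gamma(\tilde\omega))\,d\omega d\tilde\omega,
\end{equation*}
which gives (2). The profiles ending at $X$ form a closed affine subspace of $H^1(0,T;\HH)$, on which $\hat\B$ is continuous and coercive. So (2) implies (3). Proposition \ref{prop:basic} shows that (3) implies (4).

Assume from now on that (1) fails. Set
\begin{equation*}
\Lambda=T\|\nabla\Phi\|_\infty+\|\nabla\Psi\|_\infty,\qquad C_0=T\|\nabla^2\Phi\|_\infty+\|\nabla^2\Psi\|_\infty,\qquad M=C_0+1.
\end{equation*}
Optimal paths satisfy $\ddot r=\nabla\Phi*\rho_t(r)$ and $\dot r(0)=\nabla\Psi*\rho_0(r(0))$. Hence $|\dot r|\le\Lambda$ and $|\ddot r|\le\|\nabla\Phi\|_\infty$. Translating an optimal path $r$ that ends at $x$, we find that $u_\eta$ is $\Lambda$-Lipschitz and that
\begin{equation}\label{eq:semiconcave}
u_\eta(x+z)\le u_\eta(x)+\dot r(T)\cdot z+\tfrac12C_0|z|^2\qquad\forall z\in\R^d.
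\end{equation}

\begin{claim}\label{claim:unique}
For compactly supported $\mu$, there is exactly one mixed equilibrium.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:unique}]
Existence is part of Proposition \ref{prop:basic}, and uniqueness follows the argument of \cite{LL}. If $\eta$ and $\eta'$ are equilibria, adding their optimality conditions gives
\begin{equation*}
0\ge K[\eta-\eta']=\int_0^T\!\!\int|\hat\rho_t-\hat\rho_t'|^2\,d\alpha\,dt+\int|\hat\rho_0-\hat\rho_0'|^2\,d\beta.
\end{equation*}
By continuity, $\hat\rho_t=\hat\rho_t'$ on $\supp\alpha$ for every $t$, and $\hat\rho_0=\hat\rho_0'$ on $\supp\beta$. In particular $\Phi*\rho_t=\Phi*\rho_t'$. The measures $\rho_0$ and $\rho_0'$ have compact support, so their Fourier transforms are analytic. These agree on an open set, whence $\rho_0=\rho_0'$. The two equilibria thus have the same extremals, and both are the image of $\rho_0$ under $y\mapsto r_y$.
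\end{proof}

Let $\eta^0$ be the mixed equilibrium for $\mu=\delta_0$. The one for $\delta_x$ is its translate.

\begin{claim}\label{claim:dirac}
Under $\eta^0$, the velocity $\dot r(T)$ is not almost surely constant.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:dirac}]
Otherwise, solving the equation for $\ddot r$ backward from $T$ shows that $\eta^0$ is a Dirac mass at a single path $r$. As $\nabla\Phi(0)=\nabla\Psi(0)=0$, this path has $\ddot r=0$ and $\dot r(0)=0$, so $r\equiv0$. Then $J_{\eta^0}=b$, and $0$ minimizes $b$ among the paths ending at $0$. Its second variation $Q_T$ is therefore nonnegative, contrary to our assumption.
\end{proof}

Choose orthonormal coordinates in which the component $\dot r_2(T)$ is not almost surely constant. For radial interactions $\eta^0$ is invariant under rotations, by Claim \ref{claim:unique}, so any coordinates will do.

\begin{claim}\label{claim:curve}
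For $0<\varepsilon\le1$ there are continuous functions $h^\varepsilon:[0,1]\to[-\Lambda/M,\Lambda/M]$, whose oscillations tend to $0$ with $\varepsilon$, such that the mixed equilibrium $\eta^\varepsilon$ for the curve $X^\varepsilon(\omega)=\varepsilon\omega e_1+h^\varepsilon(\omega)e_2$ satisfies
\begin{equation}\label{eq:balance}
\int\varphi(r(T))\big(\dot r_2(T)-Mr_2(T)\big)\,d\eta^\varepsilon(r)=0\qquad\forall\varphi\in C(\R^d).
\end{equation}
For radial interactions we may take $h^\varepsilon=0$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:curve}]
In the radial case, the equilibrium for the segment is invariant under the reflection $x_2\mapsto-x_2$, by Claim \ref{claim:unique}. This gives \eqref{eq:balance}.

In general we use a fixed point. Let $\Gamma_0$ be the set of paths with $|r(T)|\le1+\Lambda/M$, $|\dot r|\le\Lambda$ and $\operatorname{Lip}(\dot r)\le\|\nabla\Phi\|_\infty$. It is compact, and on it the uniform and $C^1$ topologies agree. Let $\PP(\Gamma_0)$ be the compact convex set of probability measures on $\Gamma_0$. Then $J_\eta(r)$ is jointly continuous on $\PP(\Gamma_0)\times\Gamma_0$, and $u_\eta(x)$ is jointly continuous in $(\eta,x)$.

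By \eqref{eq:semiconcave}, for $\eta\in\PP(\Gamma_0)$ and $s\in[0,1]$ the function
\begin{equation*}
h\longmapsto u_\eta(se_1+he_2)-\tfrac12Mh^2
\end{equation*}
is strongly concave. Its unique maximizer $h_\eta(s)$ satisfies $|h_\eta(s)|\le\Lambda/M$. It is continuous in $(\eta,s)$, and hence uniformly continuous.

Put $h=h_\eta(s)$ and $x=se_1+he_2$, and let $r$ be an optimal path ending at $x+\delta e_2$. The maximality of $h$, together with \eqref{eq:semiconcave}, gives
\begin{equation*}
\big(\dot r_2(T)-Mh\big)\delta\le M\delta^2.
\end{equation*}
Letting $\delta\to0$ from either side, we obtain optimal paths $r^\pm$ ending at $x$ with $\dot r_2^+(T)\le Mh\le\dot r_2^-(T)$. So some mixture of these two paths has mean $\dot r_2(T)$ equal to $Mh$. For fixed $\eta$, the triples $(s,r^+,r^-)$ with these properties form a compact set. The paths, and then the weights, can therefore be chosen as Borel functions of $s$.

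Let $\mathcal S(\eta)$ be the set of $\eta'\in\PP(\Gamma_0)$ with three properties: $\int\big(J_\eta(r)-u_\eta(r(T))\big)\,d\eta'=0$; the terminal law of $\eta'$ is that of $\varepsilon\omega e_1+h_\eta(\varepsilon\omega)e_2$; and \eqref{eq:balance} holds for $\eta'$. We have just seen that $\mathcal S(\eta)$ is nonempty. It is convex, and $\mathcal S$ has a closed graph by the continuity properties above. The Kakutani--Fan--Glicksberg theorem \cite{Gli} says that such a correspondence on a compact convex set has a fixed point $\eta^\varepsilon\in\mathcal S(\eta^\varepsilon)$. We take $h^\varepsilon(\omega)=h_{\eta^\varepsilon}(\varepsilon\omega)$. Its oscillation tends to $0$ by uniform continuity.
\end{proof}

Suppose that $X^\varepsilon$ has a pure equilibrium $\gamma$. By Claim \ref{claim:unique}, the law of $\gamma$ is $\eta^\varepsilon$. The label $\omega$ is the first coordinate of $X^\varepsilon(\omega)$ divided by $\varepsilon$. So under $\eta^\varepsilon$ the whole path is a function of its endpoint, and \eqref{eq:balance} becomes
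\begin{equation*}
\dot r_2(T)=Mr_2(T)\qquad\eta^\varepsilon\text{-almost surely}.
\end{equation*}
If this happened along a sequence $\varepsilon\to0$, a subsequence of $\eta^\varepsilon$ would converge in $\PP(\Gamma_0)$. The limit would be a mixed equilibrium with terminal law $\delta_x$ for some $x$, in which $\dot r_2(T)=Mx_2$ almost surely. This contradicts our choice of coordinates. Hence, for all small $\varepsilon$, the continuous injective curve $X^\varepsilon$ has no pure equilibrium. Thus (4) fails, and the statement about radial interactions is proved as well.
\end{proof}

\section{Conclusion}

Let $L$ be smooth and fix either interaction in $\K$. Theorem \ref{thm:generic} verifies the hypothesis of Theorem \ref{thm:reduction} for a residual set of choices of the other interaction. For each of these games, every horizon and every $X\in\HH$ admit a minimizer of the action, and this minimizer is a pure Nash equilibrium. If $X$ is non-atomic, the path of each player is determined by that player's position. The residual set may depend on $L$, and we make no claim that the equilibrium is unique.

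The exceptional set is not empty. Take $d\ge2$, $L=|v|^2/2$, $\Phi=0$ and $\Psi(x)=e^{-|x|^2/2}$. Then
\begin{equation*}
Q_T(z)=\int_0^T|\dot z|^2\,dt-|z(0)|^2,
\end{equation*}
which is nonnegative exactly when $T\le1$. By Theorem \ref{thm:monotone}, every $X$ has a pure equilibrium up to that horizon, while at each later horizon a short segment has none. Yet an arbitrarily small smooth change of $\Psi$ restores existence for all $T$ and all $X$.

\end{document}
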